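# SHARP SUP-NORM RISK BOUNDS FOR DERIVATIVES OF A HÖLDER DENSITY FROM MIXTURES WITH KNOWN VARYING MIXING PROPORTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Independent observations are drawn from mixtures of $M$ unknown densities, with known proportions that vary between observations. All the components lie in one Hölder ball of order $s$. We show that the minimax $L_\infty$ risk for the $d$-th derivative of a component, $0\le d<s$, has the same order as the value $\Omega$ of a convex problem with one constraint for each scale. The constants do not depend on the sample size, on $M$, or on the proportions, whose Gram matrix may be singular. For fixed $M$, the risk is $(1+o(1))\Omega$ whenever an explicit parametric term is negligible, in particular when the least eigenvalue of the unnormalized Gram matrix tends to infinity. The upper bounds are attained by linear estimators that use the parameters of the ball.

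**Key words** Derivatives of a density, varying mixing proportions, uniform norm, exact minimax constant, optimal recovery, percolation on trees.

## 1. Introduction

When a sample is pooled from several populations, the origin of an observation is often unrecorded, although its chance of coming from each population is known. Accordingly, let $X_1,\dots,X_N$ be independent, and let $X_i$ have the density
$$p_i(x)=\sum_{k=1}^M w_k(i)h_k(x).\tag{1.1}$$
The probability vectors $w(i)=(w_1(i),\dots,w_M(i))^T$ are known, and the densities $h_k$ are not. We wish to estimate $h_\ell^{(d)}$ for a given $\ell$ and a given integer $d\ge0$. Put $\Gamma_N=N^{-1}\sum_i w(i)w(i)^T$.

If $\Gamma_N$ is nonsingular, the weights $a_\ell(i)=(\Gamma_N^{-1}w(i))_\ell$ of Maiboroda [10] isolate the $\ell$-th component without bias. Their mean square is $\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N=(\Gamma_N^{-1})_{\ell\ell}$. Pokhyl'ko [11] built wavelet density estimators from these weights, and Prakasa Rao [13] treated derivatives. For components of integer smoothness $s$, Theorem 6.2 of [13] bounds the $L_\infty$ risk at resolution level $j$ by
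$$C\big\{\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N^{1/2}\,2^{j(d+1)}N^{-1/3}+2^{-j(s-d)}\big\}.\tag{1.2}$$
For bounded $\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N$, this gives the rate $N^{-(s-d)/(3s+3)}$. Autin and Pouet [1] studied testing when $\Gamma_N$ is ill-conditioned. Fan, Ke and Shi [4] obtained minimax $L_2$ rates for grouped data with unknown proportions.

For a single unknown function, the exact minimax constant in $L_\infty$ was found by Korostelev [6] in regression, by Donoho [3] for a signal and its derivatives in white noise, and by Korostelev and Nussbaum [7] for a density. Gaïffas [5] treated random design. In these papers the constant comes from an optimal recovery problem with one quadratic constraint.

Our purpose is to find the best possible $L_\infty$ risk in (1.1). Fix real numbers $s>d$ and $L>0$. Let $\mathcal F=\mathcal F(s,L)$ be the set of probability densities on $\mathbb R$ whose Hölder seminorm $[\,\cdot\,]$ of order $s$ is at most $L$. Put
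$$B=\sup_{h\in\mathcal F}\|h\|_\infty,\qquad \Lambda=\frac{N\Gamma_N}{B},\qquad \sigma^2=\big((I+\Lambda)^{-1}\big)_{\ell\ell},\qquad \rho=\frac{s-d}{2s+1}.$$
We compare the minimax risk over all estimators,
$$R=\inf_{\hat f}\ \sup_{h_1,\dots,h_M\in\mathcal F}E\|\hat f-h_\ell^{(d)}\|_\infty,$$
with the following maximum over functions $g:\mathbb R\to\mathbb R^M$:
$$\Omega=\max\Big\{g_\ell^{(d)}(0):\ [g_k]\le L,\ \|g_k\|_\infty\le B\ \ (k\le M),\ \ \frac12\int_{e^{-j}<|x|\le1}g^T\Lambda g\,dx\le j\ \ (j=1,2,\dots)\Big\}.\tag{1.3}$$
Theorems 6.1 and 6.2 show that, for all $N$, all $M$, all proportions and every $\epsilon\in(0,1)$,
$$c\,\Omega\le R\le C\,\Omega,\qquad |R-\Omega|\le\epsilon\,\Omega+C_{\epsilon,M}\,\sigma.\tag{1.4}$$
Here and below, $c$ and $C$ are positive constants depending only on $s,d,L$, and subscripts indicate any further dependence. No constant depends on $N$ or on the proportions.

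If $M$ is fixed and $\Gamma_N$ has a nonsingular limit, (1.4) replaces the rate from (1.2) by $(\log N/N)^\rho$ and gives the exact constant. That constant can be strictly smaller than the one suggested by $\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N$ (Remark 6.3). If the eigenvalues of $\Lambda$ have different orders, several scales can contribute at once, and one quadratic constraint no longer suffices. Corollary 6.2 exhibits this with two components.

Obtaining a kernel from an extremal function follows Donoho [3]. The nested constraints in (1.3) resemble those of Derrida's generalized random energy model [2]. Our lower bound places perturbations inside one another along a tree. It then uses a comparison with erasure channels, familiar from information theory (cf. Polyanskiy and Wu [12]), and the second moment bound for percolation on trees (cf. Lyons [9]).

## 2. Preliminaries on Hölder Classes

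Write $s=m+\alpha$, with $m$ an integer and $0<\alpha\le1$, so that $d\le m$. For $f\in C^m(\mathbb R)$, let
$$[f]=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\alpha}.$$
For vector functions, $[g]$ and $\|g\|_\infty$ denote maxima over the coordinates, and operators act coordinatewise. A *polynomial* has degree at most $m$ unless stated otherwise.

By Taylor's formula, if $f$ vanishes outside $[-t,t]$, then
$$\|f^{(i)}\|_\infty\le[f]\,t^{s-i},\qquad 0\le i\le m.\tag{2.1}$$
Comparison of an arbitrary $f$ with its Taylor polynomial on a unit interval gives
$$\|f^{(i)}\|_\infty\le C([f]+\|f\|_p),\qquad 0\le i\le m,\quad p\in\{1,2,\infty\}.\tag{2.2}$$
In particular, $B<\infty$.

For $n\ge1$, let $S_n=\{x:e^{-n}<|x|\le e^{1-n}\}$, and let $\pi_nf$ be the polynomial closest to $f$ in $L_2(S_n)$.

**Lemma 2.1.** *With $t=e^{-n}$, for all $x$ and $0\le i\le m$,*
$$|(\pi_nf)^{(i)}(x)|\le Ct^{-i-1/2}(1+|x|/t)^{m-i}\|f\|_{L_2(S_n)},\tag{2.3}$$
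$$|(f-\pi_nf)^{(i)}(x)|\le C[f]\max(|x|,t)^{s-i}.\tag{2.4}$$

*Proof.* The first bound follows by rescaling from the equivalence of norms on polynomials. For the second, subtract from $f$ its Taylor polynomial at $0$, which leaves $f-\pi_nf$ unchanged. Then $|f^{(i)}(x)|\le[f]|x|^{s-i}$, and (2.3) bounds the other term. □

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For an integer $A\ge1$, put
$$\chi_n(x)=\chi\Big(\frac{n+\log|x|}{A}\Big),\qquad \chi_n(0)=1,\qquad U_nf=\chi_n\,(f-\pi_nf).$$
Thus $\chi_n=1$ for $|x|\le e^{-n}$, and $\chi_n=0$ for $|x|\ge e^{A-n}$.

**Lemma 2.2.** *For $n<n'$, each of $U_nf$, $f-U_nf$ and $U_nf-U_{n'}f$ has seminorm at most $(1+C/A)[f]$.*

*Proof.* We may take $[f]=1$. Put $F=f-\pi_nf$ and $t=e^{-n}$. By Leibniz's rule, $(U_nf)^{(m)}=\chi_nF^{(m)}+H$, where every term of $H$ contains a derivative of $\chi_n$. For $1\le i\le m+1$, the function $\chi_n^{(i)}$ vanishes on $[-t,t]$ and is bounded by $CA^{-1}|x|^{-i}$. Hence (2.4) gives $|H'(x)|\le CA^{-1}|x|^{\alpha-1}$, and so $|H(y)-H(x)|\le CA^{-1}|y-x|^\alpha$.

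Let $|x|\le|y|$ and $z=\max(|x|,t)$. Then $|F^{(m)}(x)|\le Cz^\alpha$, and
$$|\chi_n(y)-\chi_n(x)|\le CA^{-1}\log(1+|y-x|/z)\le CA^{-1}(|y-x|/z)^\alpha.$$
Since $F^{(m)}-f^{(m)}$ is constant, we obtain
$$\big|(U_nf)^{(m)}(y)-(U_nf)^{(m)}(x)-\chi_n(y)\{f^{(m)}(y)-f^{(m)}(x)\}\big|\le CA^{-1}|y-x|^\alpha.$$
The lemma follows because $\chi_n$, $1-\chi_n$ and $\chi_n-\chi_{n'}$ take values in $[0,1]$. □

**Lemma 2.3.** *For $0<\eta<1$, there are a density $h^0$ with $[h^0]<L$ and a number $\tau\in(0,1]$ with $2\tau B\le\eta$ such that, on $[-\tau,\tau]$, $h^0$ is a polynomial and $h^0\ge(1-\eta)B$.*

*Proof.* By translation invariance, some $h\in\mathcal F$ has $h(0)>(1-\eta/2)B$. Fix $t<1$ with $t(1-\eta/2)>1-\eta$, and then $A$ with $t^{s+1}(1+C/A)<1$. As $n\to\infty$, the support of $U_nh$ shrinks to $\{0\}$, and $U_nh\to0$ uniformly. So $f=h-U_nh$ is eventually nonnegative, and $\int f\to1$. Also, $f$ is a polynomial near $0$. Take $h^0(x)=tf(tx)/\int f$ with $n$ large, and then take $\tau$ small. □

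## 3. Introduction to the Multiscale Modulus

Let $\mathcal G=\{g:\mathbb R\to\mathbb R^M:[g]\le L,\ \|g\|_\infty\le B\}$, and define
$$Q_n(g)=\frac12\int_{S_n}g^T\Lambda g,\qquad \mathcal E_j(g)=\sum_{n=1}^jQ_n(g),\qquad \mathcal E(g)=\frac12\int_{\mathbb R}g^T\Lambda g.$$
Note that $g^T\Lambda g=B^{-1}\sum_i(w(i)^Tg)^2$. Applying (2.3) to the coordinates of $\Lambda^{1/2}g$ gives
$$\mathcal E(\chi_n\pi_ng)\le C_AQ_n(g).\tag{3.1}$$

Call $g\in\mathcal G$ *admissible* if $\mathcal E_j(g)\le j$ for all $j\ge1$. By (2.2) and the Arzelà–Ascoli theorem, the maximum in (1.3) is attained. We fix a maximizer $g^*$. We also fix a smooth function $\psi$ that vanishes outside $[-1,1]$ and equals $x^d/d!$ on $[-1/2,1/2]$.

Let $v_1,\dots,v_M$ be orthonormal eigenvectors of $\Lambda$, with eigenvalues $\lambda_\nu\ge0$ and $\ell$-th coordinates $v_{\nu\ell}$. Put
$$\delta_\nu=\Big(\frac{\log(e+\lambda_\nu)}{e+\lambda_\nu}\Big)^{1/(2s+1)},\qquad n_\nu=\lceil\log(1/\delta_\nu)\rceil,\qquad \beta=\min(1/2,\,s-d).$$
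Both $n_\nu$ and $\log(1/\delta_\nu)$ lie between constant multiples of $\log(e+\lambda_\nu)$.

**Lemma 3.1.** *We have*
$$c\max_\nu|v_{\nu\ell}|\delta_\nu^{s-d}\le\Omega\le C_M\max_\nu|v_{\nu\ell}|\delta_\nu^{s-d}.\tag{3.2}$$
*Moreover, for $n\ge1$ and $|x|\le e^{-n}$, the functions $\gamma_\nu=v_\nu^Tg^*$ satisfy*
$$\big|(\pi_n\gamma_\nu)^{(d)}(x)-1_{\{n>n_\nu\}}\gamma_\nu^{(d)}(0)\big|\le C_Me^{-\beta|n-n_\nu|}\delta_\nu^{s-d}.\tag{3.3}$$

*Proof.* We have $[\gamma_\nu]+\|\gamma_\nu\|_\infty\le C_M$ and $\lambda_\nu\int_{S_n}\gamma_\nu^2\le2n$. For $n\le n_\nu$, therefore, $\int_{S_n}\gamma_\nu^2\le C_M\delta_\nu^{2s+1}$, and (2.3) gives (3.3).

Lemma 2.1 with $n=n_\nu$ also gives
$$|\gamma_\nu^{(i)}(x)|\le C_M\delta_\nu^{s-i},\qquad |x|\le e^{-n_\nu},\quad i\le m.\tag{3.4}$$
On the same interval,
$$|\gamma_\nu^{(d)}(x)-\gamma_\nu^{(d)}(0)|\le C_M\delta_\nu^{s-d}(|x|/\delta_\nu)^{\min(1,s-d)}.$$
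This follows from (3.4) if $d<m$, and from the Hölder condition if $d=m$. Together with (2.4), it proves (3.3) for $n>n_\nu$.

Since $\Omega=\sum_\nu v_{\nu\ell}\gamma_\nu^{(d)}(0)$, the upper bound in (3.2) follows from (3.4). For the lower bound, take $g(x)=\pm c\,\delta_\nu^s\psi(x/\delta_\nu)v_\nu$. If $c$ is small, then $g\in\mathcal G$ and $\mathcal E(g)\le\log(1/\delta_\nu)$. Also $\mathcal E_j(g)=0$ for $j\le\log(1/\delta_\nu)$, so $g$ is admissible. □

To evaluate $\Omega$ in examples, define for a positive definite matrix $\Gamma$
$$\Theta(\Gamma)=\max\Big\{g_\ell^{(d)}(0):\ [g]\le L,\ \int_{\mathbb R}g^T\Gamma g\le1\Big\}.$$
The maximum is finite and attained, again by (2.2). Its value for $M=1$ and $\Gamma=1$ is the optimal recovery constant of [3], which we denote by $\Theta_0$. The dilation $g\mapsto t^sg(\cdot/t)$ shows that replacing the bound $1$ by $x$ multiplies the maximum by $x^\rho$.

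**Lemma 3.2.** *Given $\Gamma$ and $\epsilon>0$, there is $T>1$ such that the following hold for all $\delta>0$ and $0\le x\le2$.*

*(i) If $[g]\le L$ and $\int_{\delta/T<|y|<T\delta}g^T\Gamma g\,dy\le x\delta^{2s+1}$, then $|g_\ell^{(d)}(0)|\le(\Theta(\Gamma)x^\rho+\epsilon)\delta^{s-d}$.*

*(ii) Some $g$ vanishing outside $[-T\delta,T\delta]$ has $[g]\le L$, $\int g^T\Gamma g\le x\delta^{2s+1}$ and $g_\ell^{(d)}(0)\ge(\Theta(\Gamma)x^\rho-\epsilon)\delta^{s-d}$.*

*Proof.* By dilation, take $\delta=1$. Suppose that (i) fails for pairs $(g_T,x_T)$ with $T\to\infty$. By Lemma 2.1, a subsequence converges to some $(g,x)$, with convergence in $C^m$ on compact sets. Then $[g]\le L$, $\int g^T\Gamma g\le x$ and $|g_\ell^{(d)}(0)|\ge\Theta(\Gamma)x^\rho+\epsilon$, which is impossible.

For (ii), a maximizer for $\Theta(\Gamma)$ has bounded derivatives up to order $m$. Multiply it by $\zeta(\cdot/T')$, where $\zeta$ is smooth, compactly supported, $[0,1]$-valued and equal to $1$ near $0$. By Leibniz's rule, the product has seminorm at most $L+o(1)$ as $T'\to\infty$. Multiply by a constant slightly below $1$, and dilate with $t=x^{1/(2s+1)}$. For $x=0$, take $g=0$. □

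## 4. Linear Estimation of the $d$-th Derivative of a Component Density

Every $g\in\mathcal G$ has $\mathcal E_j(g)\le NB$, so only the constraints with $j\le\lceil NB\rceil$ matter in (1.3). All sums over $j$ below have this range. The constraints are convex and hold strictly at $g=0$. The Lagrange multiplier theorem for convex programs [8, Section 8.3] therefore gives numbers $\mu_j\ge0$ such that
$$\mu_j(\mathcal E_j(g^*)-j)=0,\qquad g_\ell^{(d)}(0)-\sum_j\mu_j(\mathcal E_j(g)-j)\le\Omega\quad\text{for all }g\in\mathcal G.\tag{4.1}$$

Let $0<\eta\le1/2$. Let $\varphi$ be a smooth probability density supported in $[1,1+\eta]$, with $\int|\varphi'|\le C/\eta$. Define
$$f_{ij}(y)=B^{-1}w(i)^Tg^*(y)\,1_{\{e^{-j}<|y|\le1\}},\qquad K_{ij}(y)=\int tf_{ij}(ty)\varphi(t)\,dt.$$
Then $|f_{ij}|\le1$, and $K_{ij}$ is smooth with compact support. With $b_\eta=\int t^{-d}\varphi(t)\,dt\ge(1+\eta)^{-d}$, our estimator is
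$$\hat h_{\ell,\eta}^{(d)}(x)=b_\eta^{-1}\sum_{i=1}^N\sum_j\mu_jK_{ij}(X_i-x).\tag{4.2}$$
In [11] and [13], all observations share one kernel, which is multiplied by $a_\ell(i)$. In (4.2), the shape of the kernel may also depend on $w(i)$.

## 5. A Lower Bound from Nested Perturbations

Both lower bounds in (1.4) come from the following lemma.

**Lemma 5.1.** *For every $\epsilon\in(0,1)$ there is $D\ge1$, depending only on $\epsilon,s,d,L$, with the following property. Let $c_0=1$, and let $0<c_q\le t_q\le c_{q-1}/D$ for $1\le q\le\bar q$. Suppose that $u_q:\mathbb R\to\mathbb R^M$ satisfies $[u_q]\le L$, vanishes outside $[-t_q,t_q]$, and is a polynomial on $[-c_q,c_q]$. Put*
$$\Delta=\sum_{q=1}^{\bar q}\min_{|x|\le c_q}u_{q,\ell}^{(d)}(x),\qquad W=\sum_{q=1}^{\bar q}\prod_{p=1}^q\frac{Dt_p\,e^{\mathcal E(u_p)}}{c_{p-1}}.$$
*Then $R\ge(1-\epsilon)\Delta/(1+W)$.*

*Proof.* We may assume $\Delta>0$. We choose in turn a small $\eta\le\epsilon/2$, a large $T\ge\eta^{-2}$ and a large $D$, each depending only on $\epsilon,s,d,L$. Take $h^0$ and $\tau$ from Lemma 2.3.

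*Step 1: the tree.* With $r=\lceil1/\eta\rceil$, put
$$\tilde u_q=(1-\epsilon)\Big\{u_q-\frac1r\sum_{k=1}^ru_q(\cdot-2kt_q)\Big\},\qquad \tilde t_q=(2r+1)t_q.$$
This function has integral zero, vanishes outside $[-\tilde t_q,\tilde t_q]$, and equals $(1-\epsilon)u_q$ on $[-t_q,t_q]$. The translates do not overlap, so
$$[\tilde u_q]\le(1-\epsilon)(1+2\eta)L,\qquad \mathcal E(\tilde u_q)\le(1-\epsilon)^2(1+\eta)\mathcal E(u_q).$$
Let $L'=\max\{[h^0],(1-\epsilon)(1+2\eta)L\}$. Then $L'<L$.

The root of the tree has the *core* $[-\tau,\tau]$. In the core of each node of generation $q-1$, place as many disjoint open intervals of length $2T\tilde t_q$ as possible. Each such interval $I_z$, with centre $x_z$, defines a child $z$ of generation $q$. Attach to $z$ the function $u_z=\tilde u_q(\cdot-x_z)$, the interval $J_z=[x_z-\tilde t_q,x_z+\tilde t_q]$, and the core $[x_z-c_q,x_z+c_q]$. For large $D$, the number of children of each parent is
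$$m_q\ge\frac{\tau c_{q-1}}{2T\tilde t_q}.\tag{5.1}$$
Sums over $z$ exclude the root. For signs $\theta_z=\pm1$, set
$$h_k^\theta=h^0+\sum_z\theta_zu_{z,k},\qquad 1\le k\le M.$$

*Step 2: smoothness.* Fix $k$ and $x\ne y$, and consider the increment of $(h_k^\theta)^{(m)}$ between $x$ and $y$. Call a node of generation $q$ *large* if $(T-1)\tilde t_q>|x-y|$. The root, which carries $h^0$ and has $I_z=\mathbb R$, also counts as large.

If a large node contributes to the increment, then $x,y\in I_z$. Of two such nodes, one would be an ancestor of the other. Both points would then lie in the core of the ancestor, where its $m$-th derivative is constant. So at most one large node contributes, and by at most $L'|x-y|^\alpha$.

The remaining nodes with $x\in J_z$ form a chain whose radii decrease by a factor of at least $T$. By (2.1), each has $|u_{z,k}^{(m)}(x)|\le L'\tilde t_q^{\,\alpha}$. The same holds at $y$. For large $T$, therefore,
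$$[h_k^\theta]\le L'\Big(1+\frac{2(T-1)^{-\alpha}}{1-T^{-\alpha}}\Big)\le L.$$

*Step 3: dividing the density among the nodes.* Let $k_z(x)$ be the number of strict descendants $z'$ of $z$ with $x\in J_{z'}$. Put
$$\omega_z=1_{J_z}\big\{(1-\eta)^3B\,\eta^{k_z}+\eta^{-1}\|u_z\|_\infty\big\}.$$
In generation $q$ we have $\|u_z\|_\infty\le LD^{-qs}$, by (2.1). Summing along a chain, we find that for large $D$
$$\sum_z\omega_z\le(1-\eta)B\,1_{[-\tau,\tau]}\le h^0,\qquad |u_{z,k}|\le\eta\,\omega_z.$$
Hence $h_k^\theta\ge0$, and so $h_k^\theta\in\mathcal F$. Also $\mu:=\sum_z\int\omega_z\le\eta$.

For $k\ge1$, the set $\{k_z\ge k\}$ lies in the core of $z$ and fills at most a fraction $T^{-k}$ of it. On the core, $u_z^T\Lambda u_z$ is a nonnegative polynomial of degree at most $2m$, so its maximum is at most $C$ times its mean. Since $\sum_{k\ge1}(\eta T)^{-k}\le2\eta$, a node of generation $q$ satisfies
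$$V_z:=(1+\eta)\sum_i\int_{J_z}\frac{(w(i)^Tu_z)^2}{\omega_z}\le2(1+C\eta)(1-\epsilon)^2\mathcal E(u_q).\tag{5.2}$$

*Step 4: independent experiments.* Under $h^\theta$,
$$p_i=\Big(h^0-\sum_z\omega_z\Big)+\sum_z\big(\omega_z+\theta_zw(i)^Tu_z\big).$$
Let $\Pi_{z,i}$ be independent Poisson processes with intensities $(1+\eta)(\omega_z+\theta_zw(i)^Tu_z)$. The sample can be generated from them without knowing $\theta$, as follows.

For each $i$, the superposition over $z$ is nonempty with probability $\mu'=1-e^{-(1+\eta)\mu}$. We have $\mu'\ge\mu$, because $\mu\le\eta\le1/2$. If the superposition is nonempty, then with probability $\mu/\mu'$ let $X_i$ be one of its points, chosen uniformly. In all other cases, draw $X_i$ from $(h^0-\sum_z\omega_z)/(1-\mu)$. The resulting $X_i$ are independent with densities $p_i$.

Let $P_z^\pm$ be the law of $(\Pi_{z,i})_{i\le N}$ for $\theta_z=\pm1$, and let $Y_\pm$ be its log likelihood ratio with respect to the law for $\theta_z=0$. Since $\int u_z=0$, $Y_\pm$ is the sum over the points of $\log(1\pm\zeta)$, where $\zeta=w(i)^Tu_z/\omega_z$ and $|\zeta|\le\eta$. Under $\theta_z=0$, its mean is at least $-(1+2\eta)V_z/2$, and its variance is at most $4V_z$. Jensen's inequality gives
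$$\log\int\min(dP_z^+,dP_z^-)\ge E\min(Y_+,Y_-)\ge-\tfrac12(1+2\eta)V_z-4\sqrt{V_z}\ge-\tfrac12(1+4\eta)V_z-\frac4\eta.$$
By (5.2), for small $\eta$ the two laws therefore have common mass at least
$$e_q:=\exp\{-\mathcal E(u_q)-4/\eta\}.$$
So $P_z^\pm=e_q\bar P_z+(1-e_q)\bar P_z^\pm$ for some probability laws $\bar P_z$ and $\bar P_z^\pm$. Generate the processes from this mixture, and call $z$ *erased* when $\bar P_z$ is used.

*Step 5: percolation.* Take the signs independent and uniform. Condition on the sample, on the set of erased nodes, and on the signs of the other nodes. The erased signs remain independent and uniform. Hence $(h_\ell^\theta)^{(d)}$ is a known function plus the symmetric random function
$$S=\sum_{z\text{ erased}}\theta_zu_{z,\ell}^{(d)}.$$
Since $2\|S\|_\infty\le\|S-f\|_\infty+\|S+f\|_\infty$ for every $f$, it follows that $R\ge E\|S\|_\infty$.

Call $z$ *open* if it is erased and $\theta_z=1$. Nodes are open independently, with probability $e_q/2$ in generation $q$. Let $Y$ count the paths from generation $1$ to generation $\bar q$ whose nodes are all open. At the centre of the last node of such a path, $S\ge(1-\epsilon)\Delta$.

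Two independent uniformly chosen paths share their first $q$ nodes with probability $(m_1\cdots m_q)^{-1}$. If they share exactly $q$ nodes, the probability that both are open is the product of their separate probabilities divided by $\prod_{p\le q}(e_p/2)$. Thus
$$\frac{EY^2}{(EY)^2}\le1+\sum_q\prod_{p\le q}\frac2{m_pe_p}\le1+W,$$
by (5.1), once $D\ge4T(2r+1)e^{4/\eta}/\tau$. The Cauchy–Schwarz inequality gives $P(Y>0)\ge1/(1+W)$, which proves the lemma. □

## 6. Properties of the Estimator $\hat h_{\ell,\eta}^{(d)}$

Throughout this section, $h=(h_1,\dots,h_M)^T\in\mathcal F^M$.

**Lemma 6.1.** *We have $2\sum_jj\mu_j\le\Omega$, and*
$$\|E\hat h_{\ell,\eta}^{(d)}-h_\ell^{(d)}\|_\infty\le b_\eta^{-1}\Big(\Omega-2\sum_jj\mu_j\Big).$$

*Proof.* The Lagrangian in (4.1) is maximal at $g^*$. Differentiate it along the segments from $g^*$ to $g$ and to $-g$, where $g\in\mathcal G$. Since $\mu_j\mathcal E_j(g^*)=j\mu_j$, we get
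$$\Big|g_\ell^{(d)}(0)-\sum_j\mu_j\sum_i\int f_{ij}(y)\,w(i)^Tg(y)\,dy\Big|\le\Omega-2\sum_jj\mu_j.$$
This proves the first claim. For $t\ge1$, the function $g(y)=h(x+y/t)$ lies in $\mathcal G$. For this $g$, the left side equals
$$\Big|t^{-d}h_\ell^{(d)}(x)-\sum_j\mu_j\sum_iE\big[tf_{ij}(t(X_i-x))\big]\Big|.$$
Integrating against $\varphi$ proves the second claim. □

**Lemma 6.2.** *The process $Z_j(x)=\sum_i\{K_{ij}(X_i-x)-EK_{ij}(X_i-x)\}$ satisfies*
$$E\|Z_j\|_\infty\le(2+C\eta)j+C_\eta.$$

*Proof.* Put $a=\eta^2e^{-j}$. A change of variables gives
$$yK_{ij}'(y)=-\int tf_{ij}(ty)\{2\varphi(t)+t\varphi'(t)\}\,dt.$$
Also $K_{ij}(y)=0$ for $|y|\le e^{-j}/2$. For either choice of sign, $G_i=K_{ij}\mp aK_{ij}'$ therefore satisfies
$$|G_i(y)|\le\int|f_{ij}(ty)|\varphi^*(t)\,dt,\qquad \varphi^*=t\varphi+2\eta^2t\,|2\varphi+t\varphi'|.$$
The mass $\kappa=\int\varphi^*$ is at most $1+C\eta$. Let $\Phi(z)=e^{|z|}-1-|z|$. By Jensen's inequality and $t\ge1$,
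$$B\sum_i\int\Phi(G_i)\le V:=B\sum_i\int\Phi(\kappa f_{ij}).$$

We claim that
$$V\le(1+C\eta)j+C_\eta.\tag{6.1}$$
Since $\Phi(z)\le z^2e^{|z|}/2$, the indices $i$ with $|w(i)^Tg^*|\le\eta B$ on $[-1,1]$ contribute at most $\kappa^2e^{\kappa\eta}\mathcal E_j(g^*)\le(1+C\eta)j$.

Consider any other index $i$. The function $w(i)^Tg^*$ has seminorm at most $L$ and is bounded by $B$, so its modulus of continuity is controlled by $s$ and $L$. Its absolute value thus exceeds $\eta B/2$ on a subinterval of $[-1,1]$ of length $3e^{-j_0}$, where $j_0$ depends only on $\eta,s,L$. This index contributes at least $\eta^2Be^{-j_0}/8$ to $\mathcal E_{j_0}(g^*)$, which is at most $j_0$. So there are at most $C_\eta$ such indices. Each adds at most $C$ to $V$, and (6.1) follows.

Let $\Psi=\cosh-1$. Independence gives $E\Psi(Z_j(x)\pm aZ_j'(x))\le e^{v(x)}-1$, where
$$v(x)=\sum_i\int\Phi(G_i(y-x))\,p_i(y)\,dy.$$
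Since $p_i\le B$ and $\int p_i=1$, we have $v\le V$ and $\int v\le V/B$. By convexity of the exponential,
$$\int E\Psi(Z_j\pm aZ_j')\,dx\le e^V/B.$$
Convexity of $\Psi$ gives $|y\sinh z|\le\Psi(z+y)+\Psi(z-y)$. As $Z_j$ vanishes at infinity,
$$\Psi(\|Z_j\|_\infty)\le\int|Z_j'\sinh Z_j|\,dx\le\frac1a\int\{\Psi(Z_j+aZ_j')+\Psi(Z_j-aZ_j')\}\,dx.$$
Thus $E\exp\|Z_j\|_\infty\le2+4e^V/(aB)$, and so $E\|Z_j\|_\infty\le V+j+C_\eta$. Now apply (6.1). □

When the bounds of Lemmas 6.1 and 6.2 are added, the terms $2\sum_jj\mu_j$ cancel. We obtain
$$E\|\hat h_{\ell,\eta}^{(d)}-h_\ell^{(d)}\|_\infty\le(1+C\eta)\Omega+C_\eta\sum_j\mu_j.\tag{6.2}$$

**Lemma 6.3.** *For every $\epsilon\in(0,1)$, we have $\sum_j\mu_j\le\epsilon\Omega+C_{\epsilon,M}\sigma$.*

*Proof.* Choose $A$ in Lemma 2.2 so that $(1-\epsilon)(1+C/A)\le1$. Let $G$ be a large integer depending only on $\epsilon,s,d,L$. Since $\mathcal E_{2G}(g^*)\le2G$, some $n\in(G,2G]$ has $Q_n(g^*)\le2$. Put $u=(1-\epsilon)U_ng^*$. By Lemma 2.2 and (2.1), $u\in\mathcal G$.

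For $j\le n-A$ we have $\mathcal E_j(u)=0$. For $j>n-A$, (3.1) gives
$$\mathcal E_j(u)\le(1-\epsilon)^2(\sqrt j+C_A)^2\le j-1,$$
because $G$ is large. So $\mathcal E_j(u)\le j-1$ for every $j$, and (4.1) yields
$$\sum_j\mu_j\le\Omega-u_\ell^{(d)}(0)\le\epsilon\Omega+|(\pi_ng_\ell^*)^{(d)}(0)|.$$
By the Cauchy–Schwarz inequality, $(g_\ell^*)^2\le\sigma^2g^{*T}(I+\Lambda)g^*$. Hence $\|g_\ell^*\|_{L_2(S_n)}\le C_M\sigma$, and (2.3) completes the proof. □

The first theorem gives the order of the risk, uniformly in the number of components.

**Theorem 6.1.** *Let $0\le d<s$ and $L>0$. There are constants $c,C>0$, depending only on $s,d,L$, such that for all $N$, $M$, $\ell$ and all mixing proportions,*
$$c\,\Omega\le R\le\sup_{h\in\mathcal F^M}E\|\hat h_{\ell,1/2}^{(d)}-h_\ell^{(d)}\|_\infty\le C\,\Omega.$$

*Proof.* The upper bound follows from (6.2) and $\sum_j\mu_j\le\Omega/2$.

For the lower bound, write $Q_n=Q_n(g^*)$, $Q_0=0$ and $\pi_0=0$. Define
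$$y_n=e^{-nd}(\pi_ng^*-\pi_{n-1}g^*)^{(d)}(0)\in\mathbb R^M,\qquad n\ge1.$$
Lemma 2.1, applied to the coordinates of $g^*$ and of $\Lambda^{1/2}g^*$, gives
$$\max_k|y_{n,k}|\le Ce^{-ns},\qquad e^{-n}y_n^T\Lambda y_n\le C(Q_n+Q_{n-1}),\qquad \Omega=\sum_{n\ge1}e^{nd}y_{n,\ell}.$$
For $n=1$, the first bound uses $\|g^*\|_\infty\le B$.

Take $D$ from Lemma 5.1 with $\epsilon=1/2$, and an integer $G$ with $2De^{-G}\le1/(2e)$. One of the $G$ progressions $j_q=j_1+(q-1)G$, with $1\le j_1\le G$, satisfies
$$\sum_{q\ge1}e^{j_qd}|y_{j_q,\ell}|\ge\Omega/G.$$
For $q\ge1$, put
$$t_q=e^{-qG},\qquad c_q=t_q/2,\qquad u_q(x)=\kappa\,\mathrm{sign}(y_{j_q,\ell})\,\psi(x/t_q)\,y_{j_q}.$$
Since $e^{-j_q-G}\le t_q\le e^{-j_q}$, we have $[u_q]\le C\kappa e^{Gs}$. Admissibility of $g^*$ gives $\sum_{p\le q}\mathcal E(u_p)\le C\kappa^2qG$.

Choose $\kappa=\kappa(s,d,L)>0$ so that these two bounds are at most $L$ and $q$, respectively. In Lemma 5.1 we then have
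$$W\le\sum_q2^{-q}\le1,\qquad \Delta\ge\kappa\sum_{q\le\bar q}e^{j_qd}|y_{j_q,\ell}|.$$
Letting $\bar q\to\infty$ gives $R\ge\kappa\Omega/(4G)$. □

*Remark 6.1.* For fixed $M$, Theorem 6.1 and (3.2) give the explicit order
$$R\asymp\max_\nu|v_{\nu\ell}|\Big(\frac{\log(e+\lambda_\nu)}{e+\lambda_\nu}\Big)^\rho.$$
As $\lambda_\nu\le N/B$, this is at least $c_M(\log N/N)^\rho$.

Now let $M$ be arbitrary, let $\Gamma_N$ be nonsingular, and suppose that $v=\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N/N\le1/2$. Then $\int_{S_n}(g_\ell^*)^2\le2Bvn$, so Lemma 2.1 gives $\Omega\le C(e^{-n(s-d)}+e^{n(d+1/2)}\sqrt{nv})$ for every $n\ge1$. Optimizing over $n$ yields
$$R\le C\,(v\log(1/v))^\rho.\tag{6.3}$$
The class in [13, Theorem 6.2] lies between two classes $\mathcal F(s,L)$, with $s=d+r+1$ in the notation of that paper. For bounded $\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N$, its minimax rate is therefore $(\log N/N)^\rho$. Remark 6.2 of [13] prints the exponent $2(s-d)/(3s+3)$. This is twice the exponent that (1.2) yields, and for $s>1$ our lower bound excludes it.

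The second theorem identifies the constant.

**Theorem 6.2.** *Let $0\le d<s$, $L>0$ and $\epsilon\in(0,1)$. There is $\eta=\eta(\epsilon,s,d,L)$ such that for all $N$, $M$, $\ell$ and all mixing proportions,*
$$(1-\epsilon)\Omega-C_{\epsilon,M}\sigma\le R\le\sup_{h\in\mathcal F^M}E\|\hat h_{\ell,\eta}^{(d)}-h_\ell^{(d)}\|_\infty\le(1+\epsilon)\Omega+C_{\epsilon,M}\sigma.$$
*In particular, $R/\Omega\to1$ along every sequence of designs with $M$ fixed and $\sigma=o(\Omega)$.*

*Proof.* For the upper bound, choose $\eta$ in (6.2) with $C\eta\le\epsilon/2$. Then apply Lemma 6.3 with $\epsilon/(2C_\eta)$ in place of $\epsilon$, where we may assume $C_\eta\ge1$.

For the lower bound, take $D$ from Lemma 5.1, and take $A$ in Lemma 2.2 with $(1-\epsilon)(1+C/A)\le1$. We shall choose a large integer $G\ge A+\log D$, and then a large $n_0\ge4G$. Both depend only on $\epsilon,M,s,d,L$. Write $Q_n=Q_n(g^*)$.

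Arrange $n_1,\dots,n_M$ in increasing order. Cut the list into clusters wherever two neighbours differ by more than $6G$, and discard the clusters whose least element is at most $n_0$. A discarded index has $n_\nu\le n_0+6GM$. For such an index $\lambda_\nu\le C_{\epsilon,M}$, and (3.4) gives
$$|v_{\nu\ell}\gamma_\nu^{(d)}(0)|\le C_M\,\sigma\sqrt{1+\lambda_\nu}\le C_{\epsilon,M}\sigma.\tag{6.4}$$
If no cluster remains, then $\Omega\le C_{\epsilon,M}\sigma$, and the lower bound is trivial.

Otherwise, number the remaining clusters $q=1,\dots,\bar q$ in increasing order, so that $\bar q\le M$. Let $\underline n_q$ and $\overline n_q$ be their extreme elements. Choose integers
$$a_q\in(\underline n_q-2G,\ \underline n_q-G],\qquad b_q\in[\overline n_q+G,\ \overline n_q+2G)$$
that minimize $Q_n$ over these two ranges. Put $b_0=0$. The construction and the admissibility of $g^*$ give
$$Q_{a_q}+Q_{b_q}\le\frac{3b_q}G,\qquad a_q-b_{q-1}>2G,\qquad \sum_q(b_q-a_q)\le6GM.\tag{6.5}$$
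Define
$$u_q=(1-\epsilon)(U_{a_q}g^*-U_{b_q}g^*),\qquad t_q=e^{A-a_q},\qquad c_q=e^{-b_q}.$$
On $[-c_q,c_q]$, $u_q$ is the polynomial $(1-\epsilon)(\pi_{b_q}g^*-\pi_{a_q}g^*)$. By Lemma 2.2 and (6.5), the hypotheses of Lemma 5.1 hold.

We first bound $\Delta$. Every $n_\nu$ is at distance at least $G$ from $a_q$ and from $b_q$. It lies between them exactly when $\nu$ belongs to the $q$-th cluster. Hence (3.2) and (3.3) give, for $|x|\le c_q$,
$$\Big|\frac{u_{q,\ell}^{(d)}(x)}{1-\epsilon}-\sum_{\nu\text{ in cluster }q}v_{\nu\ell}\gamma_\nu^{(d)}(0)\Big|\le C_Me^{-\beta G}\,\Omega.$$
Sum over $q$ and use (6.4). For large $G$, we get
$$\Delta\ge(1-\epsilon)^2\Omega-C_{\epsilon,M}\sigma.$$

We next bound $W$. We have
$$\frac{u_q}{1-\epsilon}=(\chi_{a_q}-\chi_{b_q})g^*-\chi_{a_q}\pi_{a_q}g^*+\chi_{b_q}\pi_{b_q}g^*.$$
By (3.1),
$$\mathcal E(u_q)\le(1-\epsilon)^2\Big\{(1+\epsilon)\sum_{a_q-A<n\le b_q}Q_n+C_\epsilon(Q_{a_q}+Q_{b_q})\Big\}.$$
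These ranges of $n$ are disjoint. For large $G$, admissibility and (6.5) therefore give
$$\sum_{p\le q}\mathcal E(u_p)\le\Big(1-\epsilon+\frac{3MC_\epsilon}G\Big)b_q\le(1-\epsilon/2)\,b_q.$$
Also $\sum_{p\le q}(a_p-b_{p-1})\ge b_q-6GM$, by (6.5). Since $b_q>n_0$, it follows that
$$W\le M\big(De^{A+6G}\big)^Me^{-\epsilon n_0/2}\le\epsilon$$
for large $n_0$. Lemma 5.1 now gives $R\ge(1-4\epsilon)\Omega-C_{\epsilon,M}\sigma$. Replacing $\epsilon$ by $\epsilon/4$ finishes the proof. □

*Remark 6.2.* Let $M$ be fixed. We have $\sigma^2=\sum_\nu v_{\nu\ell}^2/(1+\lambda_\nu)$ and $\rho<1/2$. So (3.2) shows that $\sigma=o(\Omega)$ whenever the least eigenvalue of $N\Gamma_N$ tends to infinity, however slowly. The same holds if $N\to\infty$ and $\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N$ stays bounded, because then $\sigma=O(N^{-1/2})$. In both cases, (4.2) is asymptotically minimax if $\eta\to0$ slowly enough.

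We now evaluate the risk for two families of designs. Put $H_n=(\log n)/(2s+1)$.

**Corollary 6.1.** *If $M$ is fixed and $\Gamma_N$ tends to a nonsingular matrix $\Gamma$ as $N\to\infty$, then*
$$R\sim\Theta(\Gamma)\,(2BH_N/N)^\rho.$$

*Proof.* By Remark 6.2, $R\sim\Omega$. Let $\delta^{2s+1}=2BH_N/N$, so that $\log(1/\delta)\sim H_N$. The constraint with $j=\lceil\log(T/\delta)\rceil$ shows that $g^*$ satisfies the hypothesis of Lemma 3.2(i) with $x=1+o(1)$. This bounds $\Omega$ from above.

For fixed $x<1$, the function in Lemma 3.2(ii) has $\mathcal E(g)\le(x+o(1))H_N$ and $\|g\|_\infty\to0$. Also $\mathcal E_j(g)=0$ for $j\le\log(1/(T\delta))$. It is therefore admissible for large $N$. Let $x\uparrow1$ and $\epsilon\downarrow0$. □

*Remark 6.3.* For $M=1$ and $d=0$, this is the real-line form of the theorem of Korostelev and Nussbaum [7]. In general, with $v=(\Gamma^{-1})_{\ell\ell}=\lim\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N$, we have
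$$\Theta(\Gamma)\le\Theta_0v^\rho,$$
*with equality if and only if $|(\Gamma^{-1})_{k\ell}|\le v$ for every $k$.*

Indeed, $g_\ell^2\le v\,g^T\Gamma g$, with equality exactly when $g_k=g_\ell(\Gamma^{-1})_{k\ell}/v$ for all $k$. This proves the inequality and the sufficiency of the condition. Conversely, if the constants are equal, a maximizer $g$ must have this form, and $g_\ell$ must solve the scalar problem with bound $v$. Then $[g_\ell]=L$, since otherwise $t^{1/2}g_\ell(t\,\cdot)$ would do better for some $t>1$. The constraints $[g_k]\le L$ now force the condition. For $M=2$ and $\ell=1$, the inequality is thus strict exactly when $\Gamma_{12}>\Gamma_{22}$.

The second design consists of a slightly contaminated sample and a smaller sample of the contaminant.

**Corollary 6.2.** *Let $M=2$ and $\ell=1$. Suppose that $n$ observations have proportions $(1-\vartheta,\vartheta)$ and the other $n'$ have proportions $(0,1)$. Suppose that, as $n\to\infty$,*
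$$\frac{\log n'}{\log n}\to\tau\in(0,1),\qquad \vartheta\,(n/n')^\rho\to\kappa\in[0,\infty).$$
*Then*
$$R\sim\Theta_0\Big(\frac{2BH_n}n\Big)^\rho\max_{0\le x\le\tau}\{(1-x)^\rho+\kappa x^\rho\}.$$

*Proof.* Here $\vartheta\to0$ and the least eigenvalue of $\Lambda$ tends to infinity, so $R\sim\Omega$. Let $\delta^{2s+1}=2BH_n/n$ and $\tilde\delta^{2s+1}=2BH_n/n'$. Then
$$\log(1/\delta)\sim H_n,\qquad \log(1/\tilde\delta)\sim\tau H_n,\qquad \vartheta\tilde\delta^{s-d}=(\kappa+o(1))\delta^{s-d}.$$
With $f=(1-\vartheta)g_1+\vartheta g_2$, we have
$$\tfrac12g^T\Lambda g=H_n\big(\delta^{-2s-1}f^2+\tilde\delta^{-2s-1}g_2^2\big),\qquad g_1=\frac{f-\vartheta g_2}{1-\vartheta}.$$

Let $g$ be admissible, so that $[f]\le L$. Take $T$ from the scalar case of Lemma 3.2, and put
$$x=\tilde\delta^{-2s-1}\int_{\tilde\delta/T<|y|<T\tilde\delta}g_2^2,\qquad x'=\delta^{-2s-1}\int_{\delta/T<|y|<T\delta}f^2.$$
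The constraints with $j=\lceil\log(T/\tilde\delta)\rceil$ and $j=\lceil\log(T/\delta)\rceil$ give $x\le\tau+o(1)$ and $x+x'\le1+o(1)$. Lemma 3.2(i), applied to $g_2$ and to $f$, gives the upper bound.

Conversely, fix $x\in[0,\tau]$. Take $-g_2$ and $f$ from Lemma 3.2(ii), with parameters $(\tilde\delta,x)$ and $(\delta,1-x)$, and define $g_1$ by the formula above. Then $[g]\le L+o(1)$ and $\|g\|_\infty\to0$. The quantity $\mathcal E_j(g)$ vanishes for $j\le\log(1/(T\tilde\delta))$, is at most $\tau H_n$ for $j\le\log(1/(T\delta))$, and never exceeds $H_n$. So $(1-\epsilon)g$ is admissible for large $n$, which gives the lower bound. □

*Remark 6.4.* The maximum in Corollary 6.2 equals $(1+\kappa^{1/(1-\rho)})^{1-\rho}$ if $\kappa^{1/(1-\rho)}\le\tau/(1-\tau)$. Beyond this threshold, the constraint at the coarser scale becomes active, and the maximum is $(1-\tau)^\rho+\kappa\tau^\rho$. For $\kappa>0$, the quantity $\langle\mathbf a_1,\mathbf a_1\rangle_N/N\ge\vartheta^2/n'$ exceeds $1/n$ by a power of $n$. In this case even the improved bound (6.3) has the wrong order.

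*Remark 6.5.* The estimator (4.2) requires $s$ and $L$, and no adaptation to them is claimed. When $M$ grows, or when $\sigma$ is not negligible compared with $\Omega$, Theorem 6.1 still gives the order of $R$, but we do not assert that $R/\Omega\to1$.
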